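# Necessary and Sufficient Conditions for Runge–Kutta Methods to Preserve LMI-Certified Detectability of Stiff Nonlinear Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Linear matrix inequality (LMI) certificates of nonlinear detectability are known to carry over to discretized models, but the admissible sampling period shrinks to zero as the Lipschitz constant of the dynamics grows. We determine exactly which Runge–Kutta methods need no Lipschitz assumption. We consider systems with linear output that satisfy the continuous-time LMI, with constant matrices, on the whole state space. An irreducible method preserves detectability of all these systems for small sampling periods if and only if it is algebraically stable, damps at infinity, and satisfies a new condition that excludes aliasing. The admissible period and the discrete-time certificate then depend only on the method, the output map and the continuous-time certificate. All Gauss methods and all Radau methods of order above three fail the test. Nevertheless, suitable methods of arbitrarily high order exist: with at most $s\ge3$ stages, the highest attainable order is exactly $2\lfloor s/2\rfloor+2$.

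## I. Introduction

A digital state estimator usually runs on a numerical approximation of a continuous-time (CT) plant. Its stability guarantees therefore require detectability of the approximate discrete-time (ADT) model. The standard notion is incremental input/output-to-state stability (i-IOSS) [1], which can be certified by LMIs in discrete time (DT) [2] and in CT [3].

Siriya, Schiller, Lopez and Müller [4] linked the two certificates. They proved that, for $L_f$-Lipschitz dynamics and a scheme with consistent linearizations, the CT LMI with rate $\kappa$ implies the DT LMI for small sampling periods. Their threshold is at most $\kappa/L_f^2$. Earlier results on sampled dissipation inequalities [5] and sampled-data observers [6] also require sampling that is fast relative to the dynamics. Stiff models, such as reaction networks, are integrated by implicit Runge–Kutta (RK) methods precisely in order to take steps much longer than $1/L_f$. These results do not cover such steps.

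Without outputs, a theory independent of $L_f$ is classical. An irreducible RK method preserves contractivity exactly when it is algebraically stable [7]–[10], and contraction rates are studied in [11]. Discrete energy balances and dissipativity-preserving schemes are developed in, e.g., [12], [13]. For detectability there is a further obstacle. The energy balance of an RK method involves the outputs at its internal stages, whereas the estimator only receives the outputs at the sampling instants. In a stiff system the two can be unrelated. For linear conservative systems, related high-frequency effects have been handled by filtering [14] and by numerical viscosity [15].

We are not aware of an earlier characterization of the methods that overcome this obstacle for nonlinear systems. This paper provides one, for linear outputs and LMIs that hold on the whole state space.

Firstly, we give a condition on the coefficients of an irreducible RK method that is necessary and sufficient for preserving detectability without a Lipschitz assumption (Thm. 1). Secondly, we show that a slightly stronger condition preserves every quadratic incremental dissipation inequality up to an arbitrarily small loss (Thm. 2). Such an extension was proposed in [4]. Lastly, we determine the highest order compatible with our condition and construct methods that attain it (Thm. 3).

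*Notation.* We write $\|x\|_P^2=x^\top Px$. The norm and inner product of a generic Euclidean space are $|\cdot|$ and $\langle\cdot,\cdot\rangle$. The vector of ones is $\mathbf 1$, and $\circ$ is the entrywise product. The classes $\mathcal K$ and $\mathcal{KL}$ are the usual comparison functions.

## II. Problem Setup

The CT system is
$$\dot x=f(x,u,d),\qquad y=Cx+Du,\tag{1}$$
with state $x\in\mathbb R^n$, unknown input $u\in\mathcal U\subseteq\mathbb R^{n_u}$ and known input $d\in\mathcal D\subseteq\mathbb R^{n_d}$.

**Assumption 1.** The map $f$ is continuously differentiable and $\mathcal U$ is convex.

No bound is imposed on $A=\partial_xf$ or $B=\partial_uf$. We write the LMIs as inequalities between quadratic forms.

**Definition 1** (CT LMI conditions [3]). System (1) satisfies the CT LMI conditions with $P,Q,R\succ0$ and $\kappa>0$ if
$$2e^\top P(Ae+Bv)\le-\kappa\|e\|_P^2+\|v\|_Q^2+\|Ce+Dv\|_R^2\tag{2}$$
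for all $e,v$ and all $(x,u,d)\in\mathbb R^n\times\mathcal U\times\mathcal D$.

Given such a certificate, $\nu$ denotes any number with $\nu\ge\kappa+2\|R^{1/2}CP^{-1/2}\|_2^2$.

An $s$-stage RK method has a coefficient matrix $\mathcal A=(a_{ij})$, weights $b$ and nodes $c=\mathcal A\mathbf 1$. With sampling period $\tau$, it produces the ADT system $x^+=F_\tau(x,u,d)$, $y=Cx+Du$, where
$$Y_i=x+\tau\sum_ja_{ij}f(Y_j,u,d),\qquad F_\tau(x,u,d)=x+\tau\sum_jb_jf(Y_j,u,d).\tag{3}$$
The ADT system is *well posed* if the stages $Y_i$ exist and are unique for all $(x,u,d)\in\mathbb R^n\times\mathcal U\times\mathcal D$.

**Assumption 2.** The method satisfies $b^\top\mathbf 1=1$ and is irreducible [10, Sec. IV.12]:

- (a) There is no nonempty set of stages that have zero weight and do not enter the other stages.
- (b) There is no partition of the stages into fewer than $s$ classes such that $\mathcal A$ maps classwise constant vectors to classwise constant vectors.

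Irreducibility can always be achieved by deleting unused stages and merging duplicates.

**Definition 2** (DT LMI conditions [2]). The ADT system satisfies the DT LMI conditions with $P_\tau\succ0$, $Q_\tau,R_\tau\succeq0$ and $\eta_\tau\in[0,1)$ if
$$\|e^+\|_{P_\tau}^2\le\eta_\tau\|e\|_{P_\tau}^2+\|v\|_{Q_\tau}^2+\|Ce+Dv\|_{R_\tau}^2\tag{4}$$
for all $e,v$ and all $(x,u,d)\in\mathbb R^n\times\mathcal U\times\mathcal D$, where $e^+=\partial_xF_\tau\,e+\partial_uF_\tau\,v$.

We call $\|x-\tilde x\|_{P_\tau}^2$ an *i-IOSS Lyapunov function* if (4) holds for all differences $e=x-\tilde x$, $v=u-\tilde u$ and $e^+=F_\tau(x,u,d)-F_\tau(\tilde x,\tilde u,d)$. Iterating (4) then shows that the ADT system is *i-IOSS*. This means that, for some $\beta\in\mathcal{KL}$ and $\gamma_1,\gamma_2\in\mathcal K$, any two trajectories with the same known input satisfy
$$|x_k-\tilde x_k|\le\beta(|x_0-\tilde x_0|,k)+\gamma_1\big(\max_{j\le k}|u_j-\tilde u_j|\big)+\gamma_2\big(\max_{j\le k}|y_j-\tilde y_j|\big).\tag{5}$$

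## III. Results

Sec. III-A characterizes the methods that preserve detectability. Sec. III-B treats general dissipation inequalities and the error with respect to the CT state. Sec. III-C examines the classical methods and the attainable order. The proofs are collected in the appendix.

### A. Preservation of LMI conditions without a Lipschitz assumption

A *step* is a tuple $(e,K_1,\dots,K_s)$ of vectors in a Euclidean space of any finite dimension. It represents the difference of two solutions of (3). We associate with it
$$E_i=e+\sum_ja_{ij}K_j,\qquad e^+=e+\sum_jb_jK_j,\qquad g_i=\langle E_i,K_i\rangle .$$
Let $M$ have entries $m_{ij}=b_ia_{ij}+b_ja_{ji}-b_ib_j$. Expanding $|e^+|^2$ gives the identity of [7], [8]:
$$|e^+|^2-|e|^2=2\sum_ib_ig_i-\mu(K),\qquad\mu(K):=\sum_{i,j}m_{ij}\langle K_i,K_j\rangle.\tag{6}$$

Let $\mathcal T=\operatorname{span}\{v\circ\mathcal Ak:v\in\ker\mathcal A,\ k\in\mathbb R^s\}$. A step is *lossless* if $|e^+|=|e|$ and $(g_1,\dots,g_s)\in\mathcal T$. For nonsingular $\mathcal A$, the second requirement simply says that $E_i\perp K_i$ for every $i$.

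**Definition 3** (Alias-free methods). A method is *alias-free* if the following hold.

- **(A1)** It is algebraically stable: all $b_i\ge0$ and $M\succeq0$.
- **(A2)** The limit $\varrho$ of its stability function $1+zb^\top(I-z\mathcal A)^{-1}\mathbf 1$ as $z\to\infty$ satisfies $|\varrho|<1$.
- **(A3)** Every lossless step has $E_1,\dots,E_s\in\operatorname{span}\{e,e^+\}$.

Conditions (A1) and (A2) are classical. Condition (A3) says that a motion which the method does not damp cannot be visible at a stage while being invisible at both sampling instants. It concerns only Gram matrices of size $s+1$, so it is a semialgebraic condition on $(\mathcal A,b)$.

**Theorem 1.** *For an RK method satisfying Ass. 2, the following are equivalent.*

1. *The method is alias-free.*
2. *There are a constant $\lambda\ge1$ and a function $\tau^*(\kappa,\nu)>0$, both determined by the method alone, with the following property. For every system (1) satisfying Ass. 1 and the CT LMI conditions, and every $\tau\in(0,\tau^*]$, the ADT system is well posed and satisfies the DT LMI conditions with*
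$$\tfrac12P\preceq P_\tau\preceq P,\quad Q_\tau=\lambda\tau(Q+D^\top RD),\quad R_\tau=\lambda\tau R,\quad\eta_\tau=1-\kappa\tau/\lambda .$$
*The matrix $P_\tau$ does not depend on $f$, and $\|x-\tilde x\|^2_{P_\tau}$ is an i-IOSS Lyapunov function.*
3. *For every system (1) satisfying Ass. 1 and the CT LMI conditions, there is $\tau_0>0$, possibly depending on the system, such that the ADT system is well posed and i-IOSS for all $\tau\in(0,\tau_0)$.*

**Remark 1.** If (A1) or (A3) fails, the proof gives a single smooth system, with $\mathcal D=\{0,1\}$ and no unknown input, for which the method fails along a sequence $\tau_j\to0$. For each sufficiently small $\tau$, it also gives a globally Lipschitz counterexample whose certificate does not depend on $\tau$. For these methods, the dependence on $L_f$ in [4] cannot be removed.

**Remark 2.** Exact sampling admits no threshold $\tau^*(\kappa,\nu)$. The system $\dot x_1=x_1+\omega x_2$, $\dot x_2=-\omega x_1-x_2$, $y=x_1$ satisfies (2) with $P=I$, $\kappa=2$ and $R=4$ for every $\omega$. Its sampled dynamics are the identity when $\tau\sqrt{\omega^2-1}=2\pi$. Hence Thm. 1 cannot be obtained by comparing $F_\tau$ with the flow.

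### B. Dissipation inequalities and estimation errors

We call a method *rigid* if it satisfies (A1) and every lossless step has $E_1=\dots=E_s=e$. Rigid methods are alias-free, as shown in the appendix. They also allow the CT Lyapunov matrix to be kept.

**Theorem 2.** *Consider a rigid method satisfying Ass. 2. For every $\varepsilon>0$ there is $\delta>0$ with the following property. Suppose that Ass. 1 holds, that $P\succ0$ and $\nu>0$, and that a quadratic form $\sigma$ satisfies*
$$2e^\top P(Ae+Bv)\le\sigma(e,v),\qquad|\sigma(e,v)|\le\nu(\|e\|_P^2+\|v\|_2^2)$$
*on $\mathbb R^n\times\mathcal U\times\mathcal D$. If $\tau\nu\le\delta$, then the ADT system is well posed, and its linearizations and differences satisfy*
$$\|e^+\|_P^2-\|e\|_P^2\le\tau\sigma(e,v)+\varepsilon\tau\nu(\|e\|_P^2+\|v\|_2^2).$$

Take $\sigma$ to be the right-hand side of (2) and $\varepsilon\nu<\kappa$. We then obtain the DT LMI with $P$, $\tau(Q+\varepsilon\nu I)$, $\tau R$ and $1-\tau(\kappa-\varepsilon\nu)$. This has the form of the conclusion of [4, Thm. 1], without its Lipschitz and consistency hypotheses.

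One might suspect that numerical damping makes the model detectable only by making it inaccurate. The next result, which uses the defect argument of B-convergence theory [18], rules this out. Recall that a method has *stage order* $m$ if $\sum_ja_{ij}q(c_j)=\int_0^{c_i}q$ and $\sum_jb_jq(c_j)=\int_0^1q$ for all polynomials $q$ of degree less than $m$.

**Corollary 1.** *Consider an alias-free method satisfying Ass. 2, with nonsingular $\mathcal A$, nodes in $[0,1]$ and stage order $m$. Let (1) satisfy Ass. 1 and the CT LMI conditions, and let $\tau\le\tau^*(\kappa/2,\nu)$. Let $x(\cdot)$ solve (1) with inputs that are constant on each sampling interval. Suppose that on each interval $x$ is $C^{m+1}$ and $\|x^{(m+1)}\|_P\le\Gamma$. Then, for any ADT trajectory $\tilde x_k$ with the same known input, $W_k=\|x(k\tau)-\tilde x_k\|^2_{P_\tau}$ satisfies*
$$W_{k+1}\le\Big(1-\frac{\kappa\tau}{4\lambda}\Big)W_k+2\|u_k-\tilde u_k\|^2_{Q_\tau}+2\|y(k\tau)-\tilde y_k\|^2_{R_\tau}+\frac{\lambda'\Gamma^2}{\kappa}\tau^{2m+1},$$
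*where $\lambda'$ depends only on the method.*

Thus a model trajectory that reproduces the inputs and sampled outputs approaches the CT state up to $O(\Gamma\tau^m/\kappa)$, however stiff the system is.

### C. Classical methods and the attainable order

**Proposition 1.** *No explicit method is alias-free. In the Gauss, Radau IA, Radau IIA and Lobatto IIIC families, the only alias-free methods are implicit Euler and the two-stage Radau IA, Radau IIA and Lobatto IIIC methods. These four are rigid.*

**Remark 3.** Gauss and Radau methods are well posed when $\tau\nu$ is small [10, Sec. IV.14]. For those excluded by Prop. 1, it is therefore i-IOSS itself that fails. This includes the widely used fifth-order Radau IIA method.

These families stop at order three, but higher orders are possible with about twice as many stages as a Gauss method needs.

**Theorem 3.** *Among methods satisfying Ass. 2 with at most $s$ stages, the highest classical order of an alias-free method is $1$ for $s=1$, $3$ for $s=2$, and*
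$$2\lfloor s/2\rfloor+2\qquad\text{for }s\ge3 .$$
*These orders are attained by rigid methods. In particular, for every $m\ge2$ there is a rigid method with $2m$ stages, order $2m+2$, stage order $m$, nonsingular $\mathcal A$ and nodes in $(0,1)$.*

The construction uses the W-transformation of Hairer and Wanner [16]; see also [17].

## IV. Example

We return to the batch reactor of [4], with $k_2=0.0064$, but allow any rate $k_1\ge0$:
$$\dot x_1=-2k_1x_1|x_1|+2k_2x_2+u_1,\qquad\dot x_2=k_1x_1|x_1|-k_2x_2+u_2,\qquad y=x_1+x_2+u_3 .$$
Writing $x_1|x_1|$ for $x_1^2$ changes nothing for nonnegative concentrations.

Put $z_1=e_1$, $z_2=e_1+2e_2$ and $\|e\|_P^2=z_1^2+z_2^2$. Then
$$2e^\top PAe=-8k_1|x_1|z_1^2+2k_2z_1(z_2-z_1)\le k_2\big(4(Ce)^2-\|e\|_P^2\big).$$
With $\kappa=k_2/2$ and $w=2\|Bv\|_P^2/k_2$, Young's inequality gives
$$2e^\top P(Ae+Bv)\le-\kappa\|e\|_P^2+4k_2(Ce)^2+w.\tag{7}$$
So (2) holds globally with $R=8k_2$ and $Q=\operatorname{diag}(2P/k_2,8k_2)$. For this certificate, the threshold of [4] is below $4.7\cdot10^{-4}/L_f^2$. Here $L_f\ge\max\{1,4k_1\sup|x_1|\}$ on the set considered.

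The two-stage Radau IIA method has $b=(\frac34,\frac14)$. With $G=(K_1-K_2)/6$, its steps satisfy
$$E_1=\tfrac23e+\tfrac13e^++G,\qquad E_2=e^+,\qquad\mu(K)=\tfrac94\|G\|_P^2 .$$
Since $(Ce)^2\le\frac12\|e\|_P^2$, we have $(CE_1)^2\le\frac43(Ce)^2+\frac23(Ce^+)^2+\|G\|_P^2$.

Let $\tau k_2\le\frac12$ and put $V(e)=(1+\kappa\tau/4)\|e\|_P^2-3\tau k_2(Ce)^2$, so that $V(e)\ge\frac14\|e\|_P^2$. Then (6) and (7) yield
$$V(e^+)+\tfrac34\|G\|_P^2\le\frac{V(e)}{1+\kappa\tau/4}+7\tau k_2(Ce)^2+\tau w .$$
This also bounds the stage differences, so the continuation argument of Lem. 2 gives well-posedness. The ADT system is therefore i-IOSS on all of $\mathbb R^2$, for every $k_1\ge0$ and every $\tau\le78$.

## V. Conclusion

For systems with linear output and a global LMI certificate, the irreducible RK methods that preserve detectability without a Lipschitz assumption are exactly the alias-free ones. The high-order Gauss and Radau methods are not among them, but there are alias-free methods of arbitrarily high order, and we found the optimal order for each number of stages.

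The general threshold $\tau^*$ comes from a compactness argument and has not been optimized. Nonlinear outputs and state-dependent Lyapunov matrices are not covered.

## Appendix

### Preliminaries

Suppose that Ass. 2 and (A1) hold. If $b_i=0$, then $m_{ii}=0$, so $m_{ij}=b_ja_{ji}=0$ for all $j$. The stages of zero weight would then violate Ass. 2(a). Hence all $b_i>0$, as is well known [10].

If $\mathcal Av=0$, then $0\le v^\top Mv=-(b^\top v)^2$. Thus $b^\top v=0$ and $Mv=0$, which gives $\mathcal A^\top\operatorname{diag}(b)v=0$. So the range of $\mathcal A$ is the orthogonal complement of $\ker\mathcal A$ for the $b$-weighted inner product, and it contains $\mathbf 1$. This has three consequences.

- We have $b\perp\mathcal T$.
- Replacing $K_i$ by $K_i+v_iz$, with $v\in\ker\mathcal A$, leaves $E_i$, $e^+$ and $\mu(K)$ unchanged and changes $g$ by an element of $\mathcal T$.
- We can write $b^\top=\hat b^\top\mathcal A$. Then $\varrho=1-\hat b^\top\mathbf 1$, and every step satisfies
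$$e^+=\varrho e+\sum_i\hat b_iE_i.\tag{8}$$

A scalar step with $e=1$ and $\mathcal AK=-\mathbf 1$ has $E_i=0$ and $e^+=\varrho$. By (6), $|\varrho|\le1$, with equality exactly when this step is lossless. In particular, rigid methods satisfy (A2), and they clearly satisfy (A3).

For a step, define
$$N=|e|^2+\sum_ib_i|E_i|^2,\qquad\ell=\mu(K)+2\min_{t\in\mathcal T}\sum_ib_i|g_i-t_i| .$$
By (6) and $b\perp\mathcal T$, the step is lossless if and only if $\ell=0$.

The *direct sum* of two steps is formed in the orthogonal sum of their spaces. The quantities $|e|^2$, $|e^+|^2$, $g$ and $\mu$ add, so direct sums of lossless steps are lossless.

**Lemma 1.** *For an alias-free method there are numbers $\alpha_i,\alpha_i^+$ such that $E_i=\alpha_ie+\alpha_i^+e^+$ in every lossless step. For any such numbers, there are $\lambda_1\ge1$ and, for each $\varepsilon>0$, a number $\gamma(\varepsilon)>0$ such that all steps satisfy*
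$$N\le\lambda_1(|e|^2+\ell),\qquad N\le\lambda_1\Big(\sum_ib_i|E_i|^2+\ell\Big),\tag{9}$$
$$\sum_ib_i|E_i-\alpha_ie-\alpha_i^+e^+|^2\le\varepsilon N+\gamma(\varepsilon)\ell.\tag{10}$$

*Proof.* Fix $i$. By (A3), the pairs $(\alpha_i,\alpha_i^+)$ that work for a given lossless step form a nonempty affine subspace of $\mathbb R^2$. The subspace of a direct sum is the intersection of the two subspaces. One of minimal dimension is therefore contained in all the others.

For the inequalities, we may work in $\mathbb R^{s+1}$ and remove the components of $K$ in $\ker\mathcal A$. On these steps $N$ is a positive definite quadratic form, so $\{N=1\}$ is compact. All terms are continuous and homogeneous of degree two, so it suffices to work on this set.

If $\ell=0$ and $e=0$, then $e^+=0$, and $N=0$ by (A3). If $\ell=0$ and all $E_i=0$, then $|e|=|\varrho||e|$ by (8), and $N=0$ by (A2). Both right-hand sides in (9) therefore have positive minima, which proves (9).

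Finally, $\ell$ is positive on the compact subset where the left-hand side of (10) is at least $\varepsilon$. This proves (10). ∎

**Lemma 2.** *Consider an alias-free method.*

*(a) Suppose that a step satisfies $2g_i\le\tau\sigma_i$, where $|\sigma_i|\le\nu|E_i|^2+w$ and $w\ge0$. Put $\Delta=|e|^2-|e^+|^2+\tau\sum_ib_i\sigma_i$. If $\tau\nu\le1/(4\lambda_1)$, then*
$$\Delta\ge0,\qquad\ell\le\Delta+\tau(\nu N+w),\qquad N\le4\lambda_1(|e|^2+\tau w).$$

*(b) Suppose that $f$ is $C^1$, that $2e^\top PAe\le\nu\|e\|_P^2$ on $\mathbb R^n\times\mathcal U\times\mathcal D$, and that $\tau\nu\le1/(8\lambda_1)$. Then the ADT system is well posed, and the stage equations have a nonsingular Jacobian.*

*Proof.* (a) By (6), $\Delta=\mu(K)+\sum_ib_i(\tau\sigma_i-2g_i)\ge0$. The bound on $\ell$ follows from $|2g_i|\le(\tau\sigma_i-2g_i)+\tau|\sigma_i|$. Since $\Delta\le|e|^2+\tau(\nu N+w)$, the first inequality in (9) gives $N\le2\lambda_1(|e|^2+\tau\nu N+\tau w)$. The bound on $N$ follows.

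(b) Use the inner product given by $P$. A kernel vector of the Jacobian defines a step with $e=0$ and $2g_i\le\tau\nu|E_i|^2$, so it vanishes by (a).

Fix $(u,d)$ and replace $f$ by $f+z$, with $z\in\mathbb R^n$. The difference of solutions for the data $(x,z)$ and $(\tilde x,\tilde z)$ is a step with
$$2g_i\le\tau\big(2\nu|E_i|^2+|z-\tilde z|^2/\nu\big).$$
By (a), the stages are unique and depend Lipschitz continuously on $(x,z)$ wherever they exist. The set of solvable data is therefore closed. It is open by the implicit function theorem, and it contains $(0,-f(0,u,d))$. Hence it is all of $\mathbb R^{2n}$. ∎

### Proof of Thm. 1: 1 implies 2, and 2 implies 3

The second implication is immediate. For the first, use the inner product given by $P$ and let $\tau\nu\le1/(8\lambda_1)$. By Lem. 2(b), $F_\tau$ and its linearizations are well defined.

Linearizing (3) gives a step with $K_i=\tau\big(A(Y_i,u,d)E_i+B(Y_i,u,d)v\big)$. By (2),
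$$2g_i\le\tau\sigma_i,\qquad\sigma_i:=-\kappa|E_i|^2+2\|CE_i\|_R^2+w,\tag{11}$$
where $w=\|v\|_Q^2+2\|Dv\|_R^2$. Differences of two solutions of (3) also satisfy (11): integrate (2) along the segment from $(\tilde Y_i,\tilde u)$ to $(Y_i,u)$.

Now consider any step satisfying (11) with some $w\ge0$. Lem. 2(a) applies to it. Set
$$\varepsilon=\frac{\kappa}{8\lambda_1\nu},\qquad\Lambda=\kappa+2\nu\gamma(\varepsilon),\qquad\lambda_2=\sum_ib_i\big(\alpha_i^2+(\alpha_i^+)^2\big),$$
and abbreviate $S=\|Ce\|_R^2+\|Ce^+\|_R^2$. From (9) and (10),
$$-\kappa\sum_ib_i|E_i|^2\le-\frac{\kappa N}{\lambda_1}+\kappa\ell,\qquad2\sum_ib_i\|CE_i\|_R^2\le2\nu\big(\varepsilon N+\gamma(\varepsilon)\ell\big)+4\lambda_2S .$$
Insert these bounds and $\ell\le\Delta+\tau(\nu N+w)$ into $|e^+|^2-|e|^2=\tau\sum_ib_i\sigma_i-\Delta$. This gives
$$|e^+|^2-|e|^2\le-\tau\Big(\frac{3\kappa}{4\lambda_1}-\tau\Lambda\nu\Big)N-(1-\tau\Lambda)\Delta+4\lambda_2\tau S+\tau(1+\tau\Lambda)w .$$

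Define
$$\tau^*=\min\Big\{\frac1{8\lambda_1\nu},\ \frac1{4\lambda_2\nu},\ \frac{\kappa}{4\lambda_1\nu\Lambda}\Big\},\qquad P_\tau=P-4\lambda_2\tau C^\top RC .$$
For $\tau\le\tau^*$ we have $\tau\Lambda\le1$ and $\frac12P\preceq P_\tau\preceq P$. Using $\Delta\ge0$ and $N\ge|e|^2$, we obtain
$$\|e^+\|_{P_\tau}^2\le\Big(1-\frac{\kappa\tau}{2\lambda_1}\Big)\|e\|_{P_\tau}^2+8\lambda_2\tau\|Ce\|_R^2+2\tau w.\tag{12}$$
Finally, $\|Ce\|_R^2\le2\|Ce+Dv\|_R^2+2\|Dv\|_R^2$. Hence (4) holds for linearizations and for differences, with $\lambda=\max\{2\lambda_1,4+16\lambda_2\}$. ∎

### Realizing steps by systems

For $E\ne0$, the matrix
$$Z(E,K)=\big(KE^\top-EK^\top+\langle E,K\rangle I\big)/|E|^2$$
maps $E$ to $K$ and has symmetric part $\langle E,K\rangle I/|E|^2$. We set $Z(0,0)=0$. Call a step *regular* if $K_i=0$ whenever $E_i=0$.

**Lemma 3.** *Let Ass. 2 hold. Fix $\kappa_0>0$, $r\ge0$, an orthogonal projection $\Pi$ on $\mathbb R^{n_z}$ and a sequence $\tau_j>0$. Suppose that for each $j$ we are given a regular step in $\mathbb R^{n_z}$ with*
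$$2g_i\le\tau_j\big(-\kappa_0|E_i|^2+r|\Pi E_i|^2\big),\qquad i=1,\dots,s.\tag{13}$$
*Suppose also that each of these steps is of one of two types:*

- *(a) $e=0$ and some $E_i\ne0$;*
- *(b) $|e^+|>|e|>0$ and $\Pi e=\Pi e^+=0$.*

*Then some smooth system (1) with $\mathcal D=\{0,1\}$ satisfies the CT LMI conditions, while for every $\tau_j$ its ADT system is ill posed or not i-IOSS.*

*Proof.* The system will contain a measured clock variable that selects a different Jacobian at each stage.

*A clock.* By a lemma of Hundsdorfer and Spijker [9], there is $\xi\in\mathbb R^s$ such that $\zeta=\mathcal A\xi$ satisfies $(\xi_i-\xi_k)(\zeta_i-\zeta_k)<0$ for $i\ne k$. We recall the argument.

Consider the vectors that satisfy this inequality whenever $\xi_i\ne\xi_k$, such as $\mathbf 1$. Choose one with the most distinct entries, and suppose that it has fewer than $s$. By Ass. 2(b), a small perturbation that preserves its level sets makes $\zeta$ nonconstant on one of them. For small $\epsilon>0$, the vector $\xi-\epsilon\zeta$ is then of the same kind and has more distinct entries, a contradiction.

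*One sampling period.* Fix $j$ and put $H=(r\Pi-\kappa_0I)/2$. By (13), the matrices $W_i=Z(E_i,K_i/\tau_j-HE_i)$ satisfy
$$W_i+W_i^\top\preceq0,\qquad K_i=\tau_j(H+W_i)E_i .$$
Put $\theta_i=\zeta_i-b^\top\xi/2$. These points are distinct, and the values $\xi_i$ decrease along them. We can therefore choose smooth, compactly supported functions $\phi$ and $W$ with
$$\phi(\theta_i)=\xi_i/\tau_j,\qquad\phi'\le1,\qquad W(\theta_i)=W_i,\qquad W+W^\top\preceq0 .$$

Let $\delta=\kappa_0/6$. Choose a smooth, compactly supported $\chi:[0,\infty)\to[0,1]$ that equals $1$ on $[0,1]$ and satisfies $t|\chi'(t)|\sup\|W\|_2\le\delta$. This is possible because $\int_1^\infty dt/t=\infty$. For $d=0$, consider
$$\dot\theta=L\phi(\theta/L),\qquad\dot z=Hz+\chi(|z|)W(\theta/L)z,\qquad y=(\theta,\Pi z),\tag{14}$$
where $L$ is so large that $|\partial_\theta\dot z|\le\delta$ everywhere. For every $h=(h_\theta,h_z)$, the Jacobian satisfies
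$$2h^\top Ah\le(2+\delta)h_\theta^2+r|\Pi h_z|^2-(\kappa_0-3\delta)|h_z|^2 .$$
Thus (2) holds with $P=I$, $\kappa=\kappa_0/2$, $R=(2+\kappa_0+r)I$ and any $Q$. This certificate does not depend on $j$.

Let $\bar\theta=Lb^\top\xi/2$ and let $0\le\epsilon\le1/\max_i|E_i|$. From the state $(-\bar\theta,\epsilon e)$, the stages $Y_i=(L\theta_i,\epsilon E_i)$ solve (3) and lead to $(\bar\theta,\epsilon e^+)$. In case (a), varying $\epsilon$ shows that the stages are not unique, and we use (14) for $d=1$ as well.

In case (b), put $\rho=|e^+|/|e|>1$. Let $O$ be the reflection that exchanges $e$ and $e^+/\rho$, or the identity if they coincide. It fixes the range of $\Pi$. For $d=1$, use the conjugate of (14) under $(\theta,z)\mapsto(-\theta,Oz)$, which has the same certificate.

The inputs $d=0$ and then $d=1$ take $(-\bar\theta,\epsilon e)$ to $(-\bar\theta,\rho^2\epsilon e)$. Under alternating inputs, an arbitrarily small $\epsilon>0$ therefore grows to a size independent of $\epsilon$. Up to that time, all outputs equal those of the trajectory with $\epsilon=0$. If the ADT system is well posed, this contradicts (5).

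*All sampling periods.* Outside a bounded interval of $\theta$, both vector fields equal $(0,Hz)$. Translate the constructions for the different $j$ to disjoint intervals tending to infinity, and extend affinely in $d$. ∎

### Proof of Thm. 1: 3 implies 1

We show that statement 3 fails if any of (A1)–(A3) fails.

**Suppose that (A1) fails.** We use the classical perturbations [7], [8], with small $t>0$.

- If $b_l<0$, take the scalar step $e=1$, $K_l=-t$, and $K_i=-t^2$ for $i\ne l$.
- If $k^\top Mk<0$, take $e=(1,0)$ and $K_i=\big(-t^2k_i(\mathcal Ak)_i-t^3,\ tk_i\big)$. Then $g_i=-t^3+O(t^4)$ and $|e^+|^2-|e|^2=-t^2k^\top Mk+O(t^3)$.

In both cases all $g_i<0$ and $|e^+|>|e|$. Lem. 3(b) applies with $\Pi=0$ and $\kappa_0=1$ to any sequence of sufficiently small periods.

**Suppose that (A1) holds and (A2) fails.** Then $|\varrho|=1$. The system $\dot x=-x-x^3$, $y=0$ satisfies (2). Suppose that its ADT system is well posed, so that $F_\tau(0)=0$.

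Identity (6) gives $2\tau\sum_ib_iY_i^4\le x^2$. By (8), $F_\tau(x)=\varrho x+O(|x|^{1/2})$. Hence every iterate satisfies $|F_\tau^k(x)|/|x|\to1$ as $|x|\to\infty$.

Applying (5) to the initial pairs $(0,1),\dots,(j-1,j)$ gives $|F_\tau^k(j)|\le j\beta(1,k)$. So $\beta(1,k)\ge1$ for all $k$, which is impossible.

**Suppose that (A1) holds and (A3) fails.** Assume first that for every $\epsilon>0$ there is a regular step with $e=0$, some $E_i\ne0$, and all $g_i\le\epsilon|E_i|^2$. These steps can be placed in $\mathbb R^s$, and Lem. 3(a) applies with $\Pi=I$, $\kappa_0=1$ and $r=3$. We may therefore assume that, for some $\epsilon_0>0$,
$$\text{every regular step with }e=0\text{ and all }g_i\le\epsilon_0|E_i|^2\text{ has all }E_i=0.\tag{15}$$

Take a lossless step, marked by a superscript $\circ$, and a unit vector $\mathbf n$ orthogonal to $e^\circ$ and $e^{\circ+}$ such that $\langle\mathbf n,E_l^\circ\rangle\ne0$ for some $l$. After a direct sum with the scalar step $e=1$, $K=0$, the vectors $e^\circ$ and $E_i^\circ$ are all nonzero. We modify this step for small $\tau$. All constants below are independent of $\tau$.

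*1) Making every stage dissipative.* Write $-g^\circ\in\mathcal T$ as a finite sum of terms $v\circ\mathcal Ak$ with $v\in\ker\mathcal A$. For each term, append the scalar step $e=0$, $K=\tau k+v/\tau$ by a direct sum. This reduces $g$ to $O(\tau^2)$, changes $E_i$ and $e^+$ by $O(\tau)$, and changes $\mu$ by $O(\tau^2)$.

Next fix $\delta\in(0,1)$ with $\delta c_i\le\frac12$ for all $i$, and put $a=\sqrt{b_l}\,|E_l^\circ|$. Append the scalar step $e=a\sqrt\tau$, $K_i=-\delta a\sqrt\tau$. Call the result $(e,\bar K)$. For some $\kappa_0>0$, it satisfies
$$\bar E_i=E_i^\circ+O(\sqrt\tau),\qquad\bar g_i=O(\tau),\qquad2\bar g_i\le-\kappa_0\tau|\bar E_i|^2,$$
$$\mu(\bar K)=O(\tau),\qquad|\bar e^+|^2-|e|^2\ge-a^2\tau .$$

The vector $\mathbf n$ is still orthogonal to $e$ and $\bar e^+$. Moreover, $\bar e^+$ has distance at least a constant times $\sqrt\tau$ from the line $\mathbb Re$. Indeed, for $\tau\le1$ and real $t$,
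$$|\bar e^+-te|^2\ge\tau\big(|e^{\circ+}-te^\circ|^2+a^2(1-\delta-t)^2\big).$$
The bracket has a positive minimum because $|e^{\circ+}|=|e^\circ|\ne0$.

*2) Supplying energy at stage $l$.* Let $Z_i=Z(\bar E_i,\bar K_i)$. Keep $e$, and define a new step by the linear equations
$$K_i=Z_iE_i\quad(i\ne l),\qquad K_l=(Z_l+\tau I)E_l .$$
By (15), they have a unique solution for $\tau\le\epsilon_0$, and this step is regular.

The difference $K'=K-\bar K$ defines a step with $e'=0$ and
$$K_i'=Z_iE_i'\quad(i\ne l),\qquad K_l'=(Z_l+\tau I)E_l'+\tau\bar E_l .$$
If $E_l'\ne0$, this step is regular, and (15) forces $\tau+\tau|\bar E_l|/|E_l'|>\epsilon_0$. Hence $E_l'=O(\tau)$ in all cases. Applying (6) to the difference gives
$$|e'^+|^2+\mu(K')+\kappa_0\tau\sum_ib_i|E_i'|^2\le2b_l\tau\langle E_l',E_l\rangle=O(\tau^2).$$
Thus $e^+=\bar e^++O(\tau)$ and $E_i=\bar E_i+O(\sqrt\tau)$. Since $\sqrt\mu$ is a seminorm, also $\mu(K)=\mu(\bar K)+O(\tau^{3/2})$.

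We have $g_i=\bar g_i|E_i|^2/|\bar E_i|^2$, with the additional term $\tau|E_l|^2$ for $i=l$. So (6) gives
$$|e^+|^2-|e|^2=|\bar e^+|^2-|e|^2+2a^2\tau+O(\tau^{3/2})>0$$
for small $\tau$.

*3) Hiding the endpoints.* The component of $e^+$ orthogonal to $e$ has length at least a constant times $\sqrt\tau$. Its inner product with $\mathbf n$ is $O(\tau)$. The projection of $\mathbf n$ onto $\operatorname{span}\{e,e^+\}$ is therefore $O(\sqrt\tau)$. Hence there are unit vectors $\mathbf n_\tau\to\mathbf n$ that are orthogonal to $e$ and $e^+$.

Since $\langle\mathbf n_\tau,E_l\rangle\to\langle\mathbf n,E_l^\circ\rangle\ne0$, there is a fixed $r$ such that
$$2g_l\le2\tau|E_l|^2\le\tau\big(-\kappa_0|E_l|^2+r\langle\mathbf n_\tau,E_l\rangle^2\big).$$
The other stages satisfy $2g_i\le-\kappa_0\tau|E_i|^2$. Apply an orthogonal transformation that takes $\mathbf n_\tau$ to the first coordinate axis, and let $\Pi$ project onto that axis. Lem. 3(b) now applies to any sequence of sufficiently small periods. ∎

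### Proof of Thm. 2

For $\tau\nu\le1/(8\lambda_1)$, Lem. 2(b) gives well-posedness. Linearizations and differences satisfy the hypothesis of Lem. 2(a) with $\sigma_i=\sigma(E_i,v)$ and $w=\nu\|v\|_2^2$. With $N_0=|e|^2+\|v\|_2^2$, we get
$$N\le4\lambda_1N_0,\qquad\ell\le\Delta+5\lambda_1\tau\nu N_0 .$$
Young's inequality gives
$$\sigma_i\le\sigma(e,v)+\nu\big(\varepsilon N_0/3+(1+3/\varepsilon)|E_i-e|^2\big).$$

By rigidity, (10) holds with $\alpha_i=1$ and $\alpha_i^+=0$. Applying it with a sufficiently small tolerance yields
$$\sum_ib_i\sigma_i\le\sigma(e,v)+\tfrac23\varepsilon\nu N_0+\gamma'\nu\ell,$$
where $\gamma'$ depends only on the method and $\varepsilon$. The claim follows from $|e^+|^2-|e|^2=\tau\sum_ib_i\sigma_i-\Delta$ once $\tau\nu\gamma'\le\min\{1,\varepsilon/(15\lambda_1)\}$. ∎

### Proof of Cor. 1

All implied constants depend only on the method. By Taylor's theorem, the values $x((k+c_i)\tau)$ and $x((k+1)\tau)$ satisfy (3) up to defects $O(\Gamma\tau^{m+1})$. Since $\mathcal A$ is nonsingular, the stage defects can be absorbed by adding vectors $z_i=O(\Gamma\tau^m)$ to the values of $f$.

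Subtract the ADT equations and use $2\langle E_i,z_i\rangle\le\frac\kappa2|E_i|^2+\frac2\kappa|z_i|^2$. The resulting step satisfies (11) with $\kappa/2$ in place of $\kappa$ and with $w$ increased by $O(\Gamma^2\tau^{2m}/\kappa)$. So (12) holds with these changes.

The error at time $(k+1)\tau$ equals $e^++O(\Gamma\tau^{m+1})$. The result follows from $|a+a'|^2\le(1+t)|a|^2+(1+1/t)|a'|^2$ with $t=\kappa\tau/(4\lambda)\le1$. ∎

### Proofs of Prop. 1 and Thm. 3

**Lemma 4.** *Let $m\ge2$. Suppose that a method has stage order $m$, that its quadrature $(b,c)$ is exact up to degree $2m-1$, and that $s\le2m-1$. Then (A3) fails.*

*Proof.* Choose a polynomial $q$ of degree $2m$ that is positive on $\mathbb R$ and whose derivative vanishes at all nodes. For small $\epsilon>0$, the polynomial $q-\epsilon^2\sum_{j=0}^mt^{2j}$ is nonnegative. It is therefore a sum $q_1^2+q_2^2$ of squares of real polynomials of degree at most $m$. The curve
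$$U(t)=\big(\epsilon,\epsilon t,\dots,\epsilon t^m,q_1(t),q_2(t)\big)$$
has $|U|^2=q$.

The step $e=U(0)$, $K_i=U'(c_i)$ has $E_i=U(c_i)$ and $e^+=U(1)$. It is lossless, because $2g_i=q'(c_i)=0$ and $q(1)-q(0)=\sum_ib_iq'(c_i)=0$.

Some node $c_l$ differs from $0$ and $1$, since $t(1-t)$ is integrated exactly. By the Vandermonde determinant, $U(0)$, $U(1)$ and $U(c_l)$ are linearly independent. ∎

**Proof of Prop. 1.** An explicit method has $m_{ii}=-b_i^2$ and violates (A1). Gauss methods have $|\varrho|=1$ and violate (A2).

The Radau IA, Radau IIA and Lobatto IIIC methods have stage order at least $s-1$ and quadratures exact up to degree $2s-3$ [10, Sec. IV.5]. For $s\ge3$, Lem. 4 applies with $m=s-1$.

The remaining methods have nonsingular $\mathcal A$ and positive weights. Implicit Euler has $\mu(K)=|K_1|^2$ and is rigid. For the three two-stage methods, $\mu(K)$ is a positive multiple of $|K_1-K_2|^2$. A lossless step thus has $K_1=K_2$ and $\langle e+c_iK_1,K_1\rangle=0$ at two distinct nodes. Hence $K=0$. ∎

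**Proof of Thm. 3.** *Upper bounds.* For $s=1,2$, the only method of order $2s$ is the Gauss method. Prop. 1 therefore settles these cases, including attainment.

Let $s\ge3$ and $m=\lfloor s/2\rfloor+1$. Suppose that an alias-free method with at most $s$ stages has order at least $2m+1$. For $k\le m$, the order conditions give the standard identity
$$\sum_ib_i\Big(\sum_ja_{ij}c_j^{k-1}-\frac{c_i^k}{k}\Big)^2=\frac{1-2+1}{k^2(2k+1)}=0 .$$
Since $b_i>0$, the method has stage order $m$. Lem. 4 then contradicts (A3).

It remains to construct rigid methods of order $2m+2$, with three stages for $m=1$ and $2m$ stages for $m\ge2$.

*Quadrature.* For $m=1$, use the three-point Radau rule, with nodes $(4\pm\sqrt6)/10$ and $1$, and put $\vartheta=2$.

For $m\ge2$, put $\vartheta=(m+1)/(m-1)$. Let $J$ be the symmetric tridiagonal matrix of size $2m$ with zero diagonal and off-diagonal entries
$$\omega_j=\frac{j}{2\sqrt{4j^2-1}}\quad(j\le m),\qquad\omega_j=\epsilon>0\quad(m<j<2m).$$
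Let $c_i-\frac12$ be its eigenvalues, and let $b_i$ be the squared first components of its unit eigenvectors. The nodes are distinct and symmetric about $\frac12$, and the weights are positive.

For $k\le2m+1$, the moment $(J^k)_{11}$ depends only on the leading block of size $m+1$. That block generates the Gauss rule [19]. So our rule is exact up to degree $2m+1$.

Put $\Sigma=\sum_{j\le m}\omega_j^2$, also for $m=1$. For $m\ge2$, choose $\epsilon$ so small that all nodes lie in $(0,1)$ and $(m+1)\epsilon^2<\Sigma$.

*Coefficient matrix.* Identify polynomials with their values at the nodes. Let $p_0,\dots,p_{s-1}$ be the orthonormal polynomials for $\langle p,q\rangle_b=\sum_ib_ip(c_i)q(c_i)$. By exactness, $p_0,\dots,p_m$ are the normalized Legendre polynomials on $[0,1]$, and $p_{m+1}$ is a multiple of the next one.

Write $\mathcal Iq=\int_0^tq$. The integration formulas for Legendre polynomials give nonzero numbers $h_j$ such that
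$$\mathcal Ip_0=\tfrac12p_0+h_1p_1,\qquad\mathcal Ip_j=h_{j+1}p_{j+1}-h_jp_{j-1}\quad(1\le j\le m).$$
Define $\mathcal A$ by
$$\begin{aligned}\mathcal Ap_j&=\mathcal Ip_j\quad(j<m),&\mathcal Ap_m&=-\vartheta h_{m+1}p_{m+1}-h_mp_{m-1},\\\mathcal Ap_j&=p_j\quad(j>m+1),&\mathcal Ap_{m+1}&=\vartheta h_{m+1}p_m+p_{m+1}.\end{aligned}$$
The method has nodes $c$ and stage order $m$. It is irreducible because its nodes are distinct and its weights positive.

In this basis, $\mathcal A$ is tridiagonal with skew-symmetric off-diagonal part and diagonal $(\frac12,0,\dots,0,1,\dots,1)$. The three-term recursion shows that all its leading minors are positive, so $\mathcal A$ is nonsingular. Moreover,
$$q^\top Mq=2\langle q,\mathcal Aq\rangle_b-\langle q,1\rangle_b^2=2\sum_{j>m}\langle q,p_j\rangle_b^2.\tag{16}$$
This proves (A1). With $\mathcal A^*$ the adjoint for $\langle\cdot,\cdot\rangle_b$, polarizing (16) gives
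$$\mathcal A^*q=\int_t^1q\quad(\deg q<m),\qquad\langle t^m,\mathcal At^m\rangle_b=\frac1{2(m+1)^2}=\int_0^1t^m\,\mathcal It^m.\tag{17}$$

*Order.* We follow Butcher's reduction of the order conditions. For a rooted tree $T$ whose root carries the subtrees $T_k$, define
$$\varphi_T=\prod_k\mathcal A\varphi_{T_k},\qquad\psi_T=\prod_k\mathcal I\psi_{T_k},$$
with pointwise products and empty products equal to $1$. Then $\psi_T$ is a monomial of degree $|T|-1$. By the stage order, $\mathcal A\varphi_T=\mathcal I\psi_T$ for $|T|\le m$, and $\varphi_T=\psi_T$ for $|T|\le m+1$.

We prove by induction on $|T|$ that
$$\langle q,\varphi_T\rangle_b=\int_0^1q\,\psi_T\qquad\text{for monomials }q\text{ with }\deg q+|T|\le2m+2 .$$
For $q=1$, these are the conditions for order $2m+2$.

If all $|T_k|\le m$, the claim follows from exactness of the quadrature. Otherwise exactly one subtree $T'$ has more than $m$ vertices. The claim then reads $\langle\tilde q,\mathcal A\varphi_{T'}\rangle_b=\int_0^1\tilde q\,\mathcal I\psi_{T'}$, where $\tilde q$ is a monomial with $\deg\tilde q+|T'|\le2m+1$.

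- If $\deg\tilde q<m$, use the first identity in (17), the induction hypothesis and Fubini's theorem.
- If $\deg\tilde q=m$, then $|T'|=m+1$ and $\varphi_{T'}=\psi_{T'}$ is a multiple of $t^m$. The second identity in (17) applies.

*Rigidity.* Consider a lossless step. By (16), its $K_i$ are the values of a vector polynomial $K$ of degree at most $m$. In the variable $r=t-\frac12$, write
$$e+\mathcal IK=V+ar^{m+1},\qquad V=\sum_{j\le m}V_jr^j .$$
The monic Legendre polynomial of degree $m+1$ is $\mathcal L=r^{m+1}-\Sigma r^{m-1}+\cdots$. The polynomial $\mathcal AK$ is obtained from $\mathcal IK$ by multiplying its $p_{m+1}$-component by $-\vartheta$. Therefore
$$K=V'+(m+1)ar^m,\qquad E=V+a\big(r^{m+1}-(1+\vartheta)\mathcal L\big).$$

The polynomial $\pi=\langle E,K\rangle$ vanishes at all nodes. Its two highest coefficients are
$$\pi_{2m+1}=-(m+1)\vartheta|a|^2,\qquad\pi_{2m}=(m+1-m\vartheta)\langle a,V_m\rangle .$$

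For $m=1$ we have $\pi_2=0$. If $a\ne0$, the three roots of $\pi$ would then sum to zero, whereas $\sum_i(c_i-\frac12)=\frac3{10}$. Hence $a=0$.

For $m\ge2$, the choice of $\vartheta$ cancels the term $\langle a,V_{m-1}\rangle$ in the next coefficient, leaving
$$\pi_{2m-1}=m|V_m|^2+(m+1)(1+\vartheta)\Sigma|a|^2 .$$
On the other hand, $\pi$ is divisible by
$$\det(rI-J)=r^{2m}-\big(\Sigma+(m-1)\epsilon^2\big)r^{2m-2}+\cdots,$$
so $\pi_{2m-1}=-\big(\Sigma+(m-1)\epsilon^2\big)\pi_{2m+1}$. Comparing the two expressions gives
$$m|V_m|^2+(m+1)\big(\Sigma-(m+1)\epsilon^2\big)|a|^2=0 .$$
Again $a=0$.

In both cases $\pi=\frac12(|V|^2)'$. This polynomial has degree at most $2m-1$ and at least $2m$ zeros, so $|V|^2$ is constant. A real vector polynomial of constant norm is constant. Hence $K=0$, and the method is rigid. ∎
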